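# THE PIVOT EXPONENT OF THE NEWTON PATH FOR STRONGLY MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Ralph's path search damps Newton's method by tracing a piecewise linear Newton path, one pivot at a time. We determine how the worst-case number of pivots grows with the accuracy of the tracing, for complementarity problems on $\mathbb R^N_+$ with a positive definite Jacobian $M$. If $\varphi\in(0,\pi/2)$ bounds the angle between $z$ and $Mz$, the exponent is $\gamma(\varphi)=2\pi/(3\pi-2\varphi)$.

For each $\gamma<\gamma(\varphi)$, all small $\rho$ and all $N\ge C\log(1/\rho)$, we construct a symmetric problem on which every path with uniform relative residual error at most $\rho$ needs $N\rho^{-\gamma}$ pivots. For each $\gamma>\varphi$-dependent threshold $\gamma(\varphi)$, a random shift of relative size $\rho$ leaves $O(N\rho^{-\gamma})$ pivots in expectation. In particular, exponentially many pivots occur under every bound greater than 1 on the condition number.

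Both bounds come from the norm of $u\mapsto|u|$ in the homogeneous Sobolev spaces of order between $1$ and $3/2$ on the line, which we compute.

## 1. Introduction

This paper measures the cost of tracing the Newton path of Ralph (1994) in the most favorable case covered by his convergence theory, that of a strongly monotone complementarity problem.

The complementarity problem for a smooth function $F$ is equivalent to the normal equation $F(x_+)+x-x_+=0$. Linearizing $F$ at the current iterate gives a model

$$f(x)=Mx_++q+x-x_+,\qquad x\in\mathbb R^N, \tag{1}$$

where $M$ is the Jacobian. If $x^0$ denotes the current iterate, the Newton path is defined by

$$f(p(t))=(1-t)f(x^0),\qquad 0\le t\le1 .$$

Ralph traces it by a variant of Lemke's algorithm, which pivots whenever a coordinate of $p$ changes sign. His Proposition 11 gives global convergence for strongly monotone $F$ but does not count pivots. He cautions that exponential behavior might occur on pathological problems.

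One may hope to avoid this behavior by assuming that $M$ is well conditioned, and by asking only that

$$\|f(p(t))-(1-t)f(x^0)\|\le\rho\,\|f(x^0)\|,\qquad 0\le t\le 1. \tag{2}$$

We find how much these two concessions achieve. Among positive definite matrices that turn no vector through more than $\varphi$, the worst-case number of pivots per variable is

$$\rho^{-\gamma(\varphi)+o(1)}\quad(\rho\downarrow0),\qquad \gamma(\varphi)=\frac{2\pi}{3\pi-2\varphi}.$$

The lower bound, Theorem 8, applies to every continuous path satisfying (2) and needs only $O(\log(1/\rho))$ variables. The upper bound, Theorem 10, is attained by shifting the right-hand side at random.

For symmetric matrices of condition number at most $\kappa>1$, the exponent is

$$\frac{\pi}{\pi+2\arctan\kappa^{-1/2}} .$$

It equals $3/4$ at $\kappa=3$. It tends to $2/3$ as $\kappa\downarrow1$, although $N$ pivots suffice at $\kappa=1$.

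The mechanism is as follows. After scaling, the Newton path solves $x=B|x|+b(t)$, with $b$ affine and $\|B\|\le\tan(\varphi/2)$. We show that taking absolute values can multiply the Sobolev seminorm of order $1+s$ by as much as $\tan(\pi/4+\pi s/2)$, and no more. If the product of these two tangents is less than 1, the path has smoothness $1+s$ uniformly in the dimension. If it exceeds 1, the translates and dilates of one nearly extremal function form a path that oscillates at every scale. Equality occurs at $1+s=1/\gamma(\varphi)$.

The remaining sections are:

§2. Notation and preliminary results.
§3. Motivation: the exact path.
§4. The norm of the absolute value.
§5. The number of pivots.
§6. Applications.

We turn to earlier work. Murty (1978) gave exponential examples for complementary pivoting, and Fathi (1979) gave symmetric positive definite ones. The condition numbers of their matrices grow with $N$. Dussault, Frappier and Gilbert (2019) use Fathi's problem to prove a linear lower bound for a line search Newton method.

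Exponentially long regularization paths were constructed by Gärtner, Jaggi and Maria (2012) and by Mairal and Yu (2012). The latter also approximate the Lasso path to duality gap $\varepsilon$ with $O(\varepsilon^{-1/2})$ pieces. This is comparable to the order $\rho^{-1}$ that Lipschitz continuity gives in (2). Li and Singer (2018) prove a polynomial smoothed bound for the Lasso path. We know of no earlier result that identifies the exponent as a function of the conditioning.

Boundedness of $u\mapsto|u|$ in Sobolev spaces of order below $3/2$ is due to Bourdaud and Meyer (1991) and Oswald (1992); see also Savaré (1996) and Musina and Nazarov (2019). We do not know of an earlier determination of the best constant. For functions with one sign change, the question is related to the angle between past and future studied by Helson and Szegő (1960). The Hardy inequalities that we use are known for orders below 1 (Bogdan and Dyda 2011, Loss and Sloane 2010), and we borrow the inversion argument of Loss and Sloane.

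Gaining regularity from the slack in a contraction goes back to Meyers (1963). Our construction also uses the computation behind Calderón's (1964) reproducing formula, and the composition of sawtooth functions as in Telgarsky (2016).

## 2. Notation and preliminary results

Norms are Euclidean or $L^2$ norms, or the associated operator norms. Absolute values of vectors are taken componentwise, and $x_-=x_+-x$. Piecewise linear functions are continuous and have finitely many pieces. Positive definite matrices need not be symmetric. Throughout,

$$0<\varphi<\pi/2,\qquad \beta=\tan(\varphi/2),\qquad \Lambda=\frac{1+\beta}{1-\beta}=\tan\Big(\frac\pi4+\frac\varphi2\Big).$$

**Definition 1.** A positive definite matrix $M$ has *angle at most* $\varphi$ if $\langle z,Mz\rangle\ge\cos\varphi\,\|z\|\|Mz\|$ for all $z$. A matrix $M$ is *balanced* (for $\varphi$) if its Cayley transform $B=(I+M)^{-1}(I-M)$ exists and $\|B\|\le\beta$.

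The next lemma combines the min-max theorem of Gustafson (1968) with the familiar absolute value form of a complementarity problem.

**Lemma 2.** *A balanced matrix is positive definite with angle at most $\varphi$. Every positive definite matrix of angle at most $\varphi$ has a balanced positive multiple. If $M$ is balanced, then*

$$x-B|x|=(I+B)(f(x)-q), \tag{3}$$

*and $f$ is a piecewise linear bijection such that $f$ and $f^{-1}$ are Lipschitz of modulus $\Lambda$.*

**Proof.** Balance means $\|(I-M)z\|\le\beta\|(I+M)z\|$ for all $z$, that is,

$$2\langle z,Mz\rangle\ge\cos\varphi\,(\|z\|^2+\|Mz\|^2). \tag{4}$$

This gives the first assertion.

For the second, let $\varepsilon$ minimize $\|I-\varepsilon M\|$. Positive definiteness gives $\varepsilon>0$. The one-sided derivatives of the squared norm are the extreme values of $-2\langle z-\varepsilon Mz,Mz\rangle$ over the unit vectors $z$ that attain the norm. These vectors form the unit sphere of a subspace, so one of them gives the value zero. For this vector,

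$$\|I-\varepsilon M\|=\operatorname{dist}(z,\mathbb R\,Mz)\le\sin\varphi .$$

Squaring shows that $\varepsilon M/\cos\varphi$ satisfies (4).

Finally, (3) follows from $2(f(x)-q)=(I+M)x-(I-M)|x|$ and $I+B=2(I+M)^{-1}$. The rest holds because $x\mapsto B|x|$ is a contraction of modulus $\beta$. □

**Definition 3.** Let $f(x^0)\ne0$. A *$\rho$-path* is a continuous $p:[0,1]\to\mathbb R^N$ satisfying (2). The number of sign changes of a scalar function $u$ is the supremum of those $k$ for which there are $t_0<\dots<t_k$ with $u(t_{j-1})u(t_j)<0$ for each $j$. We write $\operatorname{piv}(p)$ for the sum of these numbers over the coordinates of $p$.

A complementary pivot exchanges $(x_i)_+$ and $(x_i)_-$ for one index $i$. So tracing $p$ by such pivots takes at least $\operatorname{piv}(p)$ of them. On a nondegenerate exact path, $\operatorname{piv}(p)$ is the number of breakpoints.

Replacing $M$ by $cM$ and $x$ by $c^{-1}x_+-x_-$, where $c>0$, changes neither residuals nor signs. Hence, in counting pivots, we lose nothing by assuming that $M$ is balanced.

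## 3. Motivation: the exact path

A rescaling of a triangular example of Murty's type shows that conditioning alone gives no protection.

**Example 4.** Put $x_1(t)=2t-1$ and $x_{j+1}=|x_j|-2^{-j}$ for $j<N$. As $t$ runs through $[0,1]$, the point $x(t)$ visits all $2^N$ open orthants. Since $|x_j|=2(x_j)_+-x_j$, induction gives $x+Lx_+=b(t)$, with $L$ strictly lower triangular and $b$ affine. Let

$$D=\operatorname{diag}(\varepsilon,\dots,\varepsilon^N),\qquad M=I+DLD^{-1}+(DLD^{-1})^T .$$

As $\varepsilon\downarrow0$, we have $M\to I$ and $D^{-1}MD\to I+L$. The triangular map $x\mapsto x+Lx_+$ has a Lipschitz inverse. Therefore the solution $y(t)$ of $y+(D^{-1}MD-I)y_+=b(t)$ converges uniformly to $x(t)$.

Now $Dy(t)$ is the Newton path for $M$, $q=-Db(1)$ and $x^0=Dy(0)$. So the Newton path can visit every orthant when $M$ is symmetric and arbitrarily close to $I$.

This example is fragile. Each doubling of the number of pivots reduces the size of the oscillations by the factor $\varepsilon/2$, so few of them are visible at a given tolerance. To do better, we must find how efficiently the absolute value can create oscillation.

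## 4. The norm of the absolute value

Fix $s\in(0,1/2)$ and let $\alpha=1+s$. With $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$, define

$$Q(u,v)=\frac1{2\pi}\int|\xi|^{2\alpha}\hat u(\xi)\hat v(-\xi)\,d\xi,\qquad Q(u)=Q(u,u).$$

This is finite for compactly supported piecewise linear functions, since their transforms are $O(\xi^{-2})$. If $u$ equals a single constant outside a bounded interval, we subtract that constant before applying $Q$. For vector functions we sum over the coordinates, so that $Q(Bu)\le\|B\|^2Q(u)$.

We use two standard formulas. First, $Q(u)$ is a positive constant, depending only on $s$, times $W_{\mathbb R}(u)$, where

$$W_\Delta(u)=\int_\Delta\int_\Delta\frac{\|u'(t)-u'(y)\|^2}{|t-y|^{1+2s}}\,dt\,dy. \tag{5}$$

Second, if $u$ and $v$ have disjoint compact supports, the Fourier transform of $|\xi|^{2\alpha}$ gives

$$Q(u,v)=K\iint\frac{u(t)v(y)}{|t-y|^{1+2\alpha}}\,dt\,dy,\qquad K=\frac{\Gamma(1+2\alpha)\sin\pi s}{\pi}>0. \tag{6}$$

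By translation and monotone convergence, (6) also holds for nonnegative piecewise linear functions supported in adjacent intervals.

Put $H=\Gamma(\alpha+\frac12)^2/\pi$. The beta integral gives

$$K\int_0^\infty\frac{y^{\alpha-1/2}}{(t+y)^{1+2\alpha}}\,dy=H\sin(\pi s)\,t^{-\alpha-1/2},\qquad t>0. \tag{7}$$

**Lemma 5.** (1) *If $v\in C_c^\infty(0,\infty)$ and $v(t)=t^{\alpha-1/2}V(\log t)$, then*

$$Q(v)=\frac1{2\pi}\int\left|\frac{\Gamma(\alpha+\frac12+i\tau)}{\Gamma(\frac12+i\tau)}\right|^2|\hat V(\tau)|^2d\tau\ \ge\ H\int_0^\infty v^2t^{-2\alpha}dt. \tag{8}$$

(2) *If $u$ is piecewise linear and vanishes outside a bounded interval $(a,b)$, then*

$$Q(u)\ge H\int_a^bu^2h^{2\alpha}dt,\qquad h(t)=\frac1{t-a}+\frac1{b-t}.$$

**Proof.** (1) Let $g$ be the Riemann–Liouville integral of order $2-\alpha$ of $v''$. Then $g$ vanishes on the negative axis, $\|g\|^2=Q(v)$, and

$$v(t)=\Gamma(\alpha)^{-1}\int_0^t(t-y)^{\alpha-1}g(y)\,dy .$$

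Put $G(y)=e^{y/2}g(e^y)$, so that $\|G\|=\|g\|$. The last formula becomes $V=k*G$, where

$$k(y)=\Gamma(\alpha)^{-1}e^{-y/2}(1-e^{-y})^{\alpha-1}\mathbf 1_{y>0},\qquad \hat k(\tau)=\frac{\Gamma(\frac12+i\tau)}{\Gamma(\alpha+\frac12+i\tau)}.$$

Plancherel's theorem gives the equality in (8). Since $k\ge0$, we have $|\hat k|\le\hat k(0)=H^{-1/2}$, which gives the inequality.

(2) By scaling, take $(a,b)=(0,1)$. By dilation, mollification and Fatou's lemma, it suffices to treat $u\in C_c^\infty(0,1)$. Let $v(t)=t^{2\alpha-1}u(1/t)$, a function supported in $(1,\infty)$.

We claim that $Q(v)=Q(u)$. Regard $\alpha$ as a parameter in the definitions of both $Q$ and $v$. For $-1/2<\alpha<0$, $Q(u)$ is a constant multiple of $\iint u(t)u(y)|t-y|^{-1-2\alpha}$, and the claim follows by inverting both variables. Both sides are holomorphic in $\operatorname{Re}\alpha>-1/2$, so the claim holds there. Part (1) now yields

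$$Q(u)\ge H\int_1^\infty\frac{v^2\,dt}{(t-1)^{2\alpha}}=H\int_0^1\frac{u^2\,dt}{(t(1-t))^{2\alpha}}.\qquad\square$$

**Theorem 6.** *Let*

$$\lambda(s)=\Big(\frac{1+\sin\pi s}{1-\sin\pi s}\Big)^{1/2}=\tan\Big(\frac\pi4+\frac{\pi s}2\Big).$$

*If $u$ is piecewise linear and equals a single constant outside a bounded interval, then*

$$Q(|u|)\le\lambda(s)^2Q(u). \tag{9}$$

*There are functions $u$, with $u$ and $|u|$ in $C_c^\infty(\mathbb R)$, for which $Q(|u|)/Q(u)$ is arbitrarily close to $\lambda(s)^2$.*

**Proof.** First let $u$ have compact support. For each component $\Delta$ of $\{u\ne0\}$, let $u_\Delta=|u|\mathbf 1_\Delta$. Define

$$S=\sum_\Delta Q(u_\Delta),\qquad T=\sum_{\Delta\ne\Delta'}Q(u_\Delta,u_{\Delta'}),$$

the second sum being over ordered pairs. Its terms are nonnegative by (6). Thus $Q(|u|)=S+T$ and $Q(u)\ge S-T$, and it is enough to prove $T\le S\sin\pi s$.

Let $d(t)$ be the distance from $t$ to the zero set of $u$. Insert into (6) the inequality

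$$2|u(t)u(y)|\le u(t)^2\Big(\frac{d(y)}{d(t)}\Big)^{\alpha-1/2}+u(y)^2\Big(\frac{d(t)}{d(y)}\Big)^{\alpha-1/2}.$$

By symmetry,

$$T\le\sum_\Delta\int_\Delta u(t)^2d(t)^{1/2-\alpha}\left[K\int_{\mathbb R\setminus\Delta}\frac{d(y)^{\alpha-1/2}}{|t-y|^{1+2\alpha}}\,dy\right]dt .$$

Write $\Delta=(a,b)$. Since $a$ and $b$ are zeros of $u$, we have $d(y)\le\operatorname{dist}(y,\Delta)$ for $y\notin\Delta$. By (7), the bracket is at most

$$H\sin(\pi s)\big[(t-a)^{-\alpha-1/2}+(b-t)^{-\alpha-1/2}\big]\le H\sin(\pi s)\,h(t)^{\alpha+1/2}.$$

Also $d^{1/2-\alpha}\le h^{\alpha-1/2}$ on $\Delta$. Lemma 5(2) therefore gives $T\le S\sin\pi s$.

If $u$ equals a nonzero constant at infinity, apply this result to $u(t)\zeta(t/L)$. Here $\zeta\ge0$ is piecewise linear, has compact support, and equals 1 near zero. Since $Q(\zeta(\cdot/L))=L^{1-2\alpha}Q(\zeta)\to0$ as $L\to\infty$, we obtain (9).

For sharpness, choose a nonnegative $V_1\in C_c^\infty(\mathbb R)$ with $\|V_1\|=1$. Let $V(y)=\varepsilon^{1/2}V_1(\varepsilon y)$, define $v$ as in Lemma 5(1), and put $\check v(t)=v(-t)$. The multiplier in (8) is continuous, has polynomial growth, and equals $H$ at zero. So $Q(v)\to H$ as $\varepsilon\downarrow0$. By (6) and (7),

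$$Q(v,\check v)=K\iint\frac{V(y)V(y')\,dy\,dy'}{\big(2\cosh\frac{y-y'}2\big)^{1+2\alpha}}\ \longrightarrow\ K\int\frac{dy}{(2\cosh\frac y2)^{1+2\alpha}}=H\sin\pi s .$$

Take $u=v-\check v$, for which $|u|=v+\check v$. □

By density and Fatou's lemma, (9) extends to all of $H^\alpha(\mathbb R)$. For what follows, note that $\beta\lambda(s)-1$ has the same sign as $s-(\frac12-\frac\varphi\pi)$, and that $\frac32-\frac\varphi\pi=1/\gamma(\varphi)$.

## 5. The number of pivots

### 5.1. The lower bound

We first build a system that turns a linear input into $n$ oscillations of size proportional to $n^{-\alpha}$. Its dimension does not matter, because $n$ will eventually be fixed.

**Lemma 7.** *Let $\frac12-\frac\varphi\pi<s<\frac12$. There are $\theta\in(0,\beta)$ and $c_0>0$ with the following property. For every power of two $n$, there are a dimension $D$, a $D\times D$ matrix $B$ with $\|B\|\le\beta-\theta$, and vectors $b^0,b^1,c$ with $\|b^1\|,\|c\|\le1$, such that the solution of*

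$$x(t)=B|x(t)|+b^0+tb^1,\qquad t\in\mathbb R,$$

*satisfies, for $A=c_0n^{-\alpha}$ and $j=0,\dots,2n$,*

$$\Big\langle c,\Big|x\Big(\frac j{2n}\Big)\Big|\Big\rangle\ \begin{cases}\le A&\text{if $j$ is even},\\ \ge2A&\text{if $j$ is odd}.\end{cases} \tag{10}$$

**Proof.** *Step 1: a path in Hilbert space.* Since $\beta\lambda(s)>1$, Theorem 6 provides $\beta_0<\beta$ and a function $u$, with $u,|u|\in C_c^\infty$, such that $Q(u)<\beta_0^2Q(|u|)$. For $L>0$ and $v\in\{u,|u|\}$, define a continuous curve in $\mathcal H=L^2((0,L)\times\mathbb R)$ by

$$X^v(t)(a,y)=a^s\,v\Big(\frac{t-y}a\Big).$$

Write $X=X^u$, so that $|X|=X^{|u|}$.

Let $\mathcal S$ be the space of finitely supported signed measures on $[0,1]$ that annihilate affine functions. Write $\mu X=\int X\,d\mu$. Each $\mu\in\mathcal S$ equals $\omega''$ for a piecewise linear $\omega$ supported in $[0,1]$. Put

$$E(\mu)=\frac1{2\pi}\int|\hat\omega(\xi)|^2|\xi|^{1-2s}d\xi .$$

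Plancherel's theorem in $y$, followed by the substitution $\tau=a|\xi|$, gives

$$\|\mu X^v\|^2=\frac1{2\pi}\int|\hat\omega(\xi)|^2|\xi|^{1-2s}\left[\int_0^{L|\xi|}\tau^{2\alpha}|\hat v(\tau)|^2d\tau\right]d\xi. \tag{11}$$

The bracket increases to $\pi Q(v)$ as $L|\xi|\to\infty$.

Low frequencies contribute little, uniformly in $\mu$. Indeed $|\hat\omega|\le\|\omega\|$, so

$$2\pi E(\mu)\ge\int_{|\xi|\ge1}|\hat\omega|^2\ge(2\pi-2)\|\omega\|^2 .$$

For $\delta\le1$, the range $|\xi|\le\delta$ contributes at most $2\delta\|\omega\|^2$ to $2\pi E(\mu)$, hence at most a fraction $\delta$ of it. Choose $\delta$ small and then $L$ large. By (11) and the strict inequality $Q(u)<\beta_0^2Q(|u|)$,

$$\|\mu X\|^2\le\pi Q(u)E(\mu)\le\beta_0^2\,\big\|\mu|X|\big\|^2\qquad\text{for all }\mu\in\mathcal S. \tag{12}$$

Consequently $\mu|X|\mapsto\mu X$ is a well-defined linear map on a subspace of $\mathcal H$. It extends to an operator $B_0$ on $\mathcal H$ of norm at most $\beta_0$. Every $\mu\in\mathcal S$ annihilates $X-B_0|X|$, so this function is affine on $[0,1]$.

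*Step 2: reading off one frequency.* Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\chi(1/2)=1$. Let $h_0,\dots,h_{n-1}$ be the columns of a normalized Hadamard matrix. They are orthonormal, with entries $\pm n^{-1/2}$. Define

$$Y(t)=n^{-\alpha}\sum_{k=0}^{n-1}\chi(nt-k)h_k .$$

At most one term is nonzero at any time. So, for the unit vector $e=n^{-1/2}(1,\dots,1)$,

$$\langle e,|Y(t)|\rangle=n^{-\alpha}\sum_k\chi(nt-k). \tag{13}$$

Let $z\in\mathbb R^n$ be a unit vector and $V=\langle z,Y\rangle$. Then

$$\|V\|^2=n^{-3-2s}\|\chi\|^2,\qquad \|V''\|^2=n^{1-2s}\|\chi''\|^2 .$$

Since $|\xi|^{3+2s}\le n^{3+2s}(1+\xi^4/n^4)$, the Cauchy–Schwarz inequality gives

$$|\mu V|^2\le E(\mu)\cdot\frac1{2\pi}\int|\xi|^{3+2s}|\hat V|^2d\xi\le(\|\chi\|^2+\|\chi''\|^2)E(\mu).$$

By (12), $\|\mu Y\|\le C_1\|\mu|X|\|$ with $C_1$ independent of $n$. As in Step 1, there is $R:\mathcal H\to\mathbb R^n$, with $\|R\|\le C_1$, such that $Y-R|X|$ is affine on $[0,1]$. The slope of this affine function is bounded independently of $n$, because $Y(0)=Y(1)=0$.

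Put $\theta=(\beta-\beta_0)/2$. On $\mathcal H\oplus\mathbb R^n$, define

$$Z=c_1\Big(X,\frac\theta{C_1}Y\Big),\qquad \mathcal B(v,w)=\Big(B_0v,\frac\theta{C_1}Rv\Big).$$

Then $\|\mathcal B\|\le\beta-\theta$, and $b=Z-\mathcal B|Z|$ is affine on $[0,1]$. Choose $c_1>0$, independent of $n$, so that the slope of $b$ has norm at most 1. Let $c=(0,e)$ and $c_0=c_1\theta/(3C_1)$. By (13), the value of $\langle c,|Z|\rangle$ at $j/(2n)$ is $0$ for even $j$ and $3A$ for odd $j$.

*Step 3: finite dimensions.* Let $P$ act as the identity on $\mathbb R^n$. On $\mathcal H$, let it be the orthogonal projection onto the span of the indicators of finitely many disjoint rectangles. Since $Z([0,1])$ is compact, the rectangles can be chosen so that $\|PZ-Z\|\le(1-\beta)A$ on $[0,1]$.

The normalized indicators identify the range of $P$ isometrically with some $\mathbb R^D$, in which absolute values are componentwise. Let $x$ solve $x=P\mathcal B|x|+Pb(t)$ there. On $[0,1]$ we have $x-PZ=P\mathcal B(|x|-|Z|)$, so

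$$\|x-Z\|\le\beta\|x-Z\|+(1-\beta)A .$$

Hence $\|x-Z\|\le A$, which proves (10). □

**Theorem 8.** *Let $0<\gamma<\gamma(\varphi)$. There are $\rho_0,C>0$ such that, whenever $0<\rho\le\rho_0$ and $N\ge C\log(1/\rho)$, there are a balanced $N\times N$ matrix $M$ and vectors $q,x^0$ for which every $\rho$-path satisfies*

$$\operatorname{piv}(p)\ge N\rho^{-\gamma}.$$

*The matrix can be chosen symmetric, with spectrum in $[\Lambda^{-1},\Lambda]$. Alternatively, it can be chosen orthogonal.*

**Proof.** Choose $s$ as in Lemma 7 and a number $\alpha'$ with $1+s<\alpha'<1/\gamma$. Fix $n$ so large that $\theta A\ge n^{-\alpha'}$, and take the system given by the lemma. Put

$$C_2=\frac{2\Lambda}{1-\beta},\qquad m=\left\lfloor\frac{\log(1/(4C_2\rho))}{\alpha'\log n}\right\rfloor,\qquad \eta=(\theta A)^m,\qquad k=\lfloor N/2\rfloor-mD .$$

If $\rho_0$ is small enough and $C$ is large enough, then

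$$m\ge1,\qquad \eta\ge4C_2\rho,\qquad (2n)^m\ge8\rho^{-\gamma},\qquad k\ge N/4. \tag{14}$$

*Composition.* Let $G(t)=\langle c,|x(t)|\rangle/A-1$, and let $G^j$ be its $j$th iterate. By (10), the values of $G$ at $0,\frac1{2n},\dots,1$ are alternately at most 0 and at least 1. A continuous function that crosses $[0,1]$ meets these points in order, or in reverse order. By induction, there are points $t_0<\dots<t_{(2n)^m}$ in $[0,1]$ at which $G^m$ is alternately at most 0 and at least 1.

Let $e$ now be the unit vector $k^{-1/2}(1,\dots,1)\in\mathbb R^k$, and define

$$y^j(t)=(\theta A)^jx(G^j(t))\quad(0\le j<m),\qquad y^m(t)=\eta\big(G^m(t)-\tfrac12\big)e .$$

These functions satisfy

$$\begin{aligned}
y^0&=B|y^0|+b^0+tb^1,\\
y^j&=B|y^j|+\theta b^1\langle c,|y^{j-1}|\rangle+(\theta A)^j(b^0-b^1),\qquad 0<j<m,\\
y^m&=\theta e\langle c,|y^{m-1}|\rangle-\tfrac32\eta e .
\end{aligned}$$

Write this system as $y=B_1|y|+b(t)$. The matrix $B_1$ has a block diagonal part of norm at most $\beta-\theta$ and a block subdiagonal part of norm at most $\theta$. Thus $\|B_1\|\le\beta$. The slope of $b$ has norm at most 1, and is nonzero because $y$ is not constant.

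*Symmetry.* Let $U=(B_1+B_1^T)/2$ and $V=(B_1-B_1^T)/2$, and take

$$\tilde B=\begin{pmatrix}U&V\\-V&-U\end{pmatrix}\qquad\text{or}\qquad\tilde B=\begin{pmatrix}V&U\\-U&-V\end{pmatrix}.$$

The first matrix is symmetric and the second is skew-symmetric. Both send $(z,z)$ to $(B_1z,-B_1z)$, and $(z,-z)$ to $\pm(B_1^Tz,B_1^Tz)$. Hence $\|\tilde B\|\le\beta$, and $\tilde y=(y,-y)$ solves $\tilde y=\tilde B|\tilde y|+\tilde b(t)$ with $\tilde b=(b,-b)$. If $N$ is odd, append the equation $\tilde y_N=1$.

Define

$$M=(I+\tilde B)^{-1}(I-\tilde B),\qquad q=-(I+\tilde B)^{-1}\tilde b(1),\qquad x^0=\tilde y(0).$$

The Cayley transform is an involution, so $M$ is balanced. It is symmetric with the stated spectrum in the first case, and orthogonal in the second. By (3), $\tilde y$ is the Newton path and $0<\|f(x^0)\|\le2/(1-\beta)$.

*Counting.* By Lemma 2, every $\rho$-path $p$ satisfies $\|p(t)-\tilde y(t)\|\le C_2\rho\le\eta/4$. At each $t_j$, the $k$ coordinates of $y^m$ have magnitude at least $\eta/(2\sqrt k)$ and a common sign, which alternates with $j$. At most $k/4$ of the corresponding coordinates of $p(t_j)$ can fail to have this sign. So at least $k/2$ coordinates of $p$ change sign between $t_{j-1}$ and $t_j$. By (14),

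$$\operatorname{piv}(p)\ge\tfrac k2(2n)^m\ge N\rho^{-\gamma}.\qquad\square$$

### 5.2. The upper bound

**Lemma 9.** *Let $M$ be balanced and $0<s<\frac12-\frac\varphi\pi$. For any vectors $r$ and $d$, the path $x(t)=f^{-1}(r+td)$ satisfies*

$$W_{[0,1]}(x)+W_{[0,1]}(x_-)\le C\|d\|^2,$$

*where $C$ depends only on $s$ and $\varphi$.*

**Proof.** Replace $t$ by $\tau(t)=(1-|t-1|)_+$. This leaves $x$ unchanged on $[0,1]$ and makes it equal to a single constant outside $[0,2]$. As $x$ is piecewise linear, $Q(x)$ is finite. By (3) and Theorem 6,

$$Q(x)^{1/2}\le\beta\lambda(s)Q(x)^{1/2}+2\|d\|\,Q(\tau)^{1/2}.$$

Since $\beta\lambda(s)<1$, this bounds $Q(x)$. Theorem 6 then bounds $Q(x_-)$, because $x_-=(|x|-x)/2$. Now use (5). □

**Theorem 10.** *Let $\gamma>\gamma(\varphi)$. There is $C$, depending only on $\gamma$ and $\varphi$, such that the following hold for every $N$, every balanced $M$, all $q,x^0$ with $f(x^0)\ne0$, and all $\rho\in(0,1]$.*

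(1) *Some polygon inscribed in the Newton path, with the same endpoints and at most $C\rho^{-\gamma}$ edges, is a $\rho$-path.*

(2) *Let $g_1,\dots,g_N$ be independent, with a common absolutely continuous density $\psi$ such that $J=\int_{\psi>0}(\psi')^2/\psi$ is finite. Then the path defined by*

$$f(p(t))=(1-t)f(x^0)+\rho\|f(x^0)\|\,g/\sqrt N$$

*satisfies $\mathbb E\operatorname{piv}(p)\le C(1+\sqrt J)\,N\rho^{-\gamma}$.*

**Proof.** We may assume $\gamma<1$ and, by scaling $x$ and $q$, that $\|f(x^0)\|=1$. Put $s=1/\gamma-1$, so that Lemma 9 applies. Let $\bar u'_\Delta$ denote the mean of $u'$ over an interval $\Delta$. Then

$$\int_\Delta\|u'-\bar u'_\Delta\|^2=\frac1{2|\Delta|}\int_\Delta\int_\Delta\|u'(t)-u'(y)\|^2\,dt\,dy\le|\Delta|^{2s}W_\Delta(u). \tag{15}$$

(1) Let $x$ be the Newton path and $\nu$ a positive integer. Integrating the integrand of (5) over $\Delta\times[0,1]$ defines a nonatomic measure of $\Delta$ that dominates $W_\Delta(x)$. We can therefore divide $[0,1]$ into at most $2\nu$ intervals with

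$$|\Delta|\le1/\nu,\qquad W_\Delta(x)\le W_{[0,1]}(x)/\nu .$$

On each of them, (15) and Lemma 9 show that $x$ differs from its chord by at most

$$\int_\Delta\|x'-\bar x'_\Delta\|\le|\Delta|^{1/2+s}W_\Delta(x)^{1/2}\le C\nu^{-1-s}.$$

Since $f$ is Lipschitz of modulus $\Lambda$, some $\nu=O(\rho^{-\gamma})$ suffices.

(2) Put $\delta=\rho/\sqrt N$ and divide $[0,1]$ into $\nu$ equal intervals $\Delta$. For a scalar piecewise linear $u$, define its excess variation by

$$\mathcal V(u)=\sum_\Delta\Big(\int_\Delta|u'|-\Big|\int_\Delta u'\Big|\Big).$$

By (15) and the Cauchy–Schwarz inequality,

$$\mathcal V(u)\le\sum_\Delta\int_\Delta|u'-\bar u'_\Delta|\le\nu^{-s}W_{[0,1]}(u)^{1/2}. \tag{16}$$

Fix $i$ and condition on all $g_j$ with $j\ne i$. Delete the $i$th equation and set $(p_i)_+=0$. The remaining problem has a positive definite matrix, hence a unique solution, piecewise linear in $t$. Let $z(t)$ be its positive part, extended by $z_i=0$, and put

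$$h(t)=\big(Mz(t)+q-(1-t)f(x^0)\big)_i .$$

This function does not depend on $g_i$. By uniqueness, $p_i(t)=\delta g_i-h(t)$ when the right side is nonpositive, and $p_i(t)>0$ otherwise. Thus $(p_i)_-=(h-\delta g_i)_+$, and the zeros of $p_i$ are the solutions of $h(t)=\delta g_i$.

Let $k_\Delta(y)$ count the solutions of $h(t)=\delta y$ in $\Delta$, less one if $\delta y$ lies between the values of $h$ at the ends of $\Delta$. Put $k=\sum_\Delta k_\Delta\ge0$. Then $p_i$ has at most $\nu+k(g_i)$ zeros. The total variation of a function is the integral of its number of level crossings, so

$$\mathcal V\big((h-\delta y)_+\big)=\delta\int_y^\infty k .$$

Integration by parts and the Cauchy–Schwarz inequality give

$$\int k\psi=\frac1\delta\int\psi'(y)\,\mathcal V\big((h-\delta y)_+\big)\,dy\le\frac{\sqrt J}\delta\Big(\mathbb E_{g_i}\mathcal V\big((p_i)_-\big)^2\Big)^{1/2}.$$

Remove the conditioning and sum over $i$. By (16) and Lemma 9,

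$$\mathbb E\operatorname{piv}(p)\le N\nu+\frac{\sqrt{JN}}\delta\,\nu^{-s}\big(\mathbb E\,W_{[0,1]}(p_-)\big)^{1/2}\le N\Big(\nu+C\sqrt J\,\frac{\nu^{-s}}\rho\Big).$$

Take $\nu=\lceil\rho^{-\gamma}\rceil$. □

For $\psi(y)=\cos^2(\pi y/2)$ on $[-1,1]$, the shifted path is always a $\rho$-path. For the standard Gaussian density, it is a $2\rho$-path with probability at least $3/4$, so Theorem 8 shows that $\gamma(\varphi)$ is also the exponent under Gaussian shifts. In either case, almost surely no two coordinates vanish together, so the path is nondegenerate.

Part (1) is sharp as well. In Theorem 8 some coordinate changes sign at least $\rho^{-\gamma}$ times, so a polygonal $\rho$-path has at least that many edges.

## 6. Applications

Ralph's applications include nonlinear programs and strongly monotone variational inequalities. On the nonnegative orthant, strongly convex programs and strongly monotone problems give the two classes of Jacobians below.

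Define the *pivot exponent* of a class of matrices to be the infimum of those $\gamma$ for which every problem in the class has a $\rho$-path with $O(N\rho^{-\gamma})$ pivots. The constant must be uniform in $N$, the data, and $\rho\in(0,1]$.

**Corollary 11.** *Let $\kappa>1$.*

(1) *The symmetric positive definite matrices of condition number at most $\kappa$ have pivot exponent*

$$\frac\pi{\pi+2\arctan\kappa^{-1/2}}.$$

(2) *The nonzero matrices with $\langle z,Mz\rangle\ge\kappa^{-1}\|M\|\|z\|^2$ for all $z$ have pivot exponent*

$$\frac\pi{\pi+\arcsin\kappa^{-1}}.$$

*Neither exponent decreases if the factor $N$ is replaced by any polynomial in $N$. For each class there is $c>0$ such that, for all large $N$, some problem in the class needs at least $e^{cN}$ pivots on every $e^{-cN}$-path.*

**Proof.** For (1), choose $\varphi$ with $\Lambda=\sqrt\kappa$. Scaling the spectrum into $[\Lambda^{-1},\Lambda]$ balances the matrix, and the symmetric examples of Theorem 8 belong to the class.

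For (2), choose $\varphi$ with $\cos\varphi=1/\kappa$. Every matrix in the class has angle at most $\varphi$. By (4), the orthogonal examples of Theorem 8 belong to the class.

In both cases, Theorems 8 and 10 give the exponent $\gamma(\varphi)$, which has the stated value. The last two assertions follow by taking $\rho=e^{-N/C}$ in Theorem 8. □

If $F$ is strongly monotone with a bounded Jacobian, all its linearizations lie in one class of type (2). The upper bound then applies at every iteration of the damped method.

Conversely, for $F(z)=Mz+q$ the model (1) is exact, and the descent test holds for all $t\in(0,1]$. Both the forward and the backward path search of Ralph (1994, §5) then trace the whole path in their first iteration. So exponential cost occurs under the hypotheses of his Proposition 11, for quadratic objectives whose Hessians are arbitrarily close to the identity.

These results concern the tracing of the path to a uniform tolerance. They do not bound the cost of finding its endpoint by other means, or of following a path that is accurate only near its end. The count in Theorem 10(2) excludes the work of locating the first point of the shifted path. Whether the upper bound holds at $\gamma=\gamma(\varphi)$ itself is left open.

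## References

Bogdan, K. and B. Dyda (2011). The best constant in a fractional Hardy inequality. *Math. Nachr.* **284**.

Bourdaud, G. and Y. Meyer (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* **97**.

Calderón, A. P. (1964). Intermediate spaces and interpolation, the complex method. *Studia Math.* **24**.

Dussault, J.-P., M. Frappier and J. Ch. Gilbert (2019). A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. *EURO J. Comput. Optim.* **7**.

Fathi, Y. (1979). Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Programming* **17**.

Gärtner, B., M. Jaggi and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* **3**.

Gustafson, K. (1968). A min-max theorem. *Notices Amer. Math. Soc.* **15**.

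Helson, H. and G. Szegő (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* **51**.

Li, Y. and Y. Singer (2018). The well tempered Lasso. *Proc. 35th Internat. Conf. Machine Learning*.

Loss, M. and C. Sloane (2010). Hardy inequalities for fractional integrals on general domains. *J. Funct. Anal.* **259**.

Mairal, J. and B. Yu (2012). Complexity analysis of the Lasso regularization path. *Proc. 29th Internat. Conf. Machine Learning*.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **17**.

Murty, K. G. (1978). Computational complexity of complementary pivot methods. *Math. Programming Stud.* **7**.

Musina, R. and A. I. Nazarov (2019). A note on truncations in fractional Sobolev spaces. *Bull. Math. Sci.* **9**.

Oswald, P. (1992). On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* **33**.

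Ralph, D. (1994). Global convergence of damped Newton's method for nonsmooth equations via the path search. *Math. Oper. Res.* **19**.

Savaré, G. (1996). On the regularity of the positive part of functions. *Nonlinear Anal.* **27**.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Proc. 29th Conf. Learning Theory*.
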